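# Certifying the Inradius: When Singular Values meet Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for subspace clustering involve the inradius of the symmetric convex hull of the data, which is hard to compute. The smallest singular value is a tractable substitute, but it loses a factor of order $\sqrt{\log(N/d)}$ on $N$ uniformly random unit vectors in $\mathbb R^d$. We determine how much of this loss sum-of-squares (SoS) proofs of degree up to $d^{\delta}$ can recover on such data, for a small constant $\delta>0$.

For $(1+\varepsilon)d\le N\le d^{2-\varepsilon}$, they improve on the singular value only by a factor $1+o(1)$. For fixed $m\ge2$ and $d^{m-1+\varepsilon}\le N\le d^{m-\varepsilon}$, the best certifiable bound is $(t_m+o(1))/\sqrt d$, where $t_m$ is the largest zero of the $m$-th Hermite polynomial.

The impossibility results follow from a general SoS lower bound for Gaussian constraints $q(\langle g_i,v\rangle)\ge0$ on the sphere. It holds for $N\le d^{k/2-\varepsilon}$ when $\{q>0\}$ supports a density that matches $k-1$ Gaussian moments. The proof uses no graph matrices. We construct a low-degree approximate inverse of the moment matrix and deduce positivity by continuity.

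## 1 Introduction

The geometric analysis of sparse subspace clustering [13] compares an incoherence $\mu$ between subspaces with the inradius $r(X)$ of $\operatorname{conv}(\pm x_1,\dots,\pm x_N)$. Here $X=[x_1,\dots,x_N]$ collects the unit vectors sampled from one $d$-dimensional subspace. Wang, Xu and Leng [16] prove that their low-rank sparse method (LRSSC), with tradeoff parameter $\lambda$, makes no false connection if every subspace obeys

$$
\mu(1+\lambda)<\lambda\min_j r(X_{-j})\qquad\text{or}\qquad \mu(1+\lambda\sqrt N)<\lambda\min_j\sigma_d(X_{-j}), \tag{1}
$$

where $X_{-j}$ omits column $j$. They point out that the second condition can be checked efficiently.

This tractability has a price. For large $\lambda$, the two conditions compare $\mu$ with $r$ and with $\sigma_d/\sqrt N$ respectively. For polynomially many random points with $N/d$ large, $r$ is at least a constant times $\sqrt{\log(N/d)/d}$ [1, 13]. In contrast, $\sigma_d/\sqrt N$ never exceeds $1/\sqrt d$. Can a better algorithm certify the benefit of having more data?

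We answer this question for the SoS hierarchy of semidefinite programs. Below $d^{2-\varepsilon}$ points, the singular value is asymptotically optimal even against programs of size $\exp(d^{\delta})$. With more points, the certifiable value of $\sqrt d\,r$ climbs the staircase

$$1,\qquad \sqrt3,\qquad \sqrt{3+\sqrt6},\qquad \sqrt{5+\sqrt{10}},\qquad\dots$$

by one step for each additional power of $d$. The true value diverges in all these ranges.

Two earlier results are closest to ours.

- Ghosh, Jeronimo, Jones, Potechin and Rajendran [9] prove a degree-$d^{\delta}$ lower bound for the equations $\langle g_i,v\rangle^2=1$ when $N\le d^{3/2-\varepsilon}$. They conjecture that $3/2$ can be replaced by $2$. Their theorem gives the part of the first step below $d^{3/2-\varepsilon}$.
- Diakonikolas, Karmalkar, Pang and Potechin [8] reach the sample size $d^{k/2-\varepsilon}$ for non-Gaussian component analysis. Their degree is $(\log d)^{1/2-o(1)}$, and their constraints concern empirical moments.

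Our Theorem 2 has the sample size $d^{k/2-\varepsilon}$, polynomial degree, and a separate constraint for every sample. Unlike these papers, it takes $v$ on the sphere rather than the hypercube, and it needs constraints with some slack. It is a dense Gaussian counterpart of the lower bound of Kothari, Mori, O'Donnell and Witmer for random constraint satisfaction [10]. Conditional hardness of other certification problems is studied in [2, 15].

We use pseudo-calibration [4], the hidden-direction model and its link to Gaussian quadrature [7], and exponential weights in the manner of Combes and Thomas [5]. The new ingredient is the proof of positivity, which [8, 9] carry out with graph matrices.

The paper is organized as follows. Section 2 defines the certificates and Section 3 states the results. Section A proves the general lower bound, Section B proves the matching certificate, and Section C combines them. A table of symbols is given at the end.

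## 2 Problem Setup

For any $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, the inradius is

$$r(X)=\min_{\|v\|=1}\max_i|\langle x_i,v\rangle| .$$

Thus, to certify $r(X)>t$ is to refute the system $t^2-\langle x_i,v\rangle^2\ge0$, $i\le N$, on the unit sphere. Let $\mathcal P_D$ be the space of restrictions to the sphere of polynomials of degree at most $D$.

**Definition 1 (Pseudo-expectation).** A level-$D$ pseudo-expectation satisfying $q_1\ge0,\dots,q_N\ge0$ is a linear map $\tilde{\mathbb E}:\mathcal P_{2D}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and

$$\tilde{\mathbb E}\Big[p^2\prod_{i\in I}q_i\Big]\ge0\qquad\text{whenever}\quad 2\deg p+\sum_{i\in I}\deg q_i\le2D .$$

The set $I$ may be empty.

Such a map rules out every SoS refutation of degree $2D$, including those that multiply constraints together.

**Definition 2 (Certified inradius).** $r_D(X)$ is the infimum of those $t\ge0$ for which some level-$D$ pseudo-expectation satisfies $t^2-\langle x_i,v\rangle^2\ge0$ for all $i$.

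We always have

$$\sigma_d(X)/\sqrt N\le r_1(X)\le r_2(X)\le\dots\le r(X), \tag{2}$$

where the first inequality follows by summing the constraints.

Throughout, $\xi$ is a standard Gaussian scalar. We write $h_n$ and $H_\alpha$ for the univariate and multivariate Hermite polynomials, orthonormal for the standard Gaussian law. The largest zero of $h_m$ is $t_m$.

## 3 Theoretical Guarantees

### 3.1 The deterministic certificate

The singular value bound has a higher-order version.

**Proposition 1.** *Let $m\ge2$, let $X$ be any matrix, and let $\Phi$ have rows $(H_\alpha(x_i))_{|\alpha|\le m-1}$. Then*

$$r_{m-1}(X)\ \ge\ t_m\sqrt{\lambda_{\min}(\Phi^T\Phi)/\lambda_{\max}(\Phi^T\Phi)} .$$

Certifying empirical moments through a lifted matrix is a standard idea; see for instance [3]. The next theorem shows that the constant $t_m$ is the best available.

### 3.2 Randomized results

**Theorem 1 (Certifiable inradius).** *Let the columns of $X$ be independent and uniform on the unit sphere of $\mathbb R^d$. Fix $\varepsilon\in(0,1)$ and an integer $m\ge2$. There is $\delta>0$ such that the following limits hold in probability as $d\to\infty$.*

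*(a) If $N/d\to\kappa\in(1,\infty]$ and $N\le d^{2-\varepsilon}$, then, uniformly for $1\le D\le d^\delta$,*

$$\sqrt d\,r_D(X)\to1-\kappa^{-1/2},\qquad \frac{r_D(X)}{\sigma_d(X)/\sqrt N}\to1 .$$

*(b) If $d^{m-1+\varepsilon}\le N\le d^{m-\varepsilon}$, then, uniformly for $m-1\le D\le d^\delta$,*

$$\sqrt d\,r_D(X)\to t_m .$$

**Remark 1 (Consequence for LRSSC).** Under (a), replace the inradius in (1) by any bound certified at level $d^\delta$. As $\lambda\to\infty$, the resulting condition tolerates asymptotically no more incoherence than the singular value condition. Indeed, deleting a column cannot increase $r_D$, and the singular value estimate in Section C holds for all $N$ deletions by a union bound. This statement concerns SoS certificates for the inradius. It does not exclude success conditions based on other quantities.

### 3.3 General constraints

**Theorem 2 (SoS lower bound).** *Fix an integer $k\ge3$, a number $\varepsilon\in(0,1)$, and a nonconstant univariate polynomial $q$. Assume:*

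> *(M) Every nonzero polynomial $p$ of degree less than $k$ that is nonnegative on $\{q>0\}$ has $\mathbb E\,p(\xi)>0$.*

*Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_d)$ vectors with $N\le d^{k/2-\varepsilon}$. With probability tending to one, there is a pseudo-expectation of level $\lfloor d^{\varepsilon/(100k)}\rfloor$ satisfying $q(\langle g_i,v\rangle)\ge0$ for all $i$.*

Condition (M) holds whenever some probability density on $\{q>0\}$ matches the first $k-1$ Gaussian moments.

**Example 1 (Slabs).** Suppose that $q>0$ at every zero of $h_m$. Then (M) holds with $k=2m$. To see this, recall that Gaussian quadrature expresses $\mathbb E\,p(\xi)$, for $\deg p<2m$, as a positive combination of the values of $p$ at these zeros. If $p\ge0$ near the zeros and the combination vanishes, then $p$ has $m$ double roots, so $p=0$. In particular, one may take $q(z)=t^2-z^2$ for any $t>t_m$.

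**Example 2 (Parallel hyperplanes).** Take $q=\eta^2-h_m^2$ for a fixed $\eta>0$ and $m\ge2$. For $N\le d^{m-\varepsilon}$, SoS cannot refute at the stated level that Gaussian noise lies near $m$ parallel hyperplanes. For $m=2$, this reaches the sample size conjectured in [9], for the spherical problem with any fixed tolerance.

**Remark 2 (Sharpness).** Suppose that $k$ is even, that $\{q\ge0\}$ is compact, and that some $p$ of degree at most $k$, nonnegative on that set, has $\mathbb E\,p(\xi)<0$. For polynomially bounded $N\ge d^{k/2+\varepsilon}$, a constant level then admits no pseudo-expectation, with probability tending to one. The proof is in Section B.

## 4 Conclusion and Future Work

On random data, and within the SoS hierarchy up to level $d^\delta$, the singular value in (1) is the optimal substitute for the inradius until the sample size is nearly quadratic. We have not optimized $\delta$. The windows $N=d^{m+o(1)}$ for $m\ge2$, exact equality constraints, and Boolean $v$ are not treated here.

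## A Proof of Theorem 2 (the lower bound)

The proof has three steps. We first define a candidate moment matrix from a planted model. We then show that it is invertible for a whole class of planted models. Finally, we deform the planted model into the Gaussian one, whose moment matrix is the identity, and observe that no eigenvalue can cross zero.

Set

$$\gamma=\frac{\varepsilon}{10k},\quad D=\lfloor d^{\gamma/10}\rfloor,\quad R=C_1D,\quad T=C_2R,\quad K=2T,\quad L=K^3 .$$

The integers $C_1,C_2\ge4$ are fixed later, in this order. The letter $C$ denotes constants that depend on $k,\varepsilon,q$ but **not** on $C_1,C_2$. Constants in $O(\cdot)$ may depend on all of these, and $d$ is sufficiently large. In particular, $e^{O(D)}\le d^D$.

Let $G=[g_1,\dots,g_N]$. Under the law $Q$, the matrix $G$ is standard Gaussian and $v$ is independent and uniform on the sphere. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, using the Frobenius norm for matrix-valued functions.

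Gaussian hypercontractivity states that $\|f\|_{L^p}\le(p-1)^{\deg f/2}\|f\|_{L^2}$ for $p\ge2$. For polynomials in $G$ of degree $O(D)$, it gives

$$\|ff'\|_Q\le d^D\|f\|_Q\|f'\|_Q,\qquad Q\big(|f|>d^D\|f\|_Q\big)\le d^{-\omega(D)}. \tag{A.1}$$

The second bound follows from Markov's inequality with an arbitrarily large fixed $p$. We call an event *very likely* if it fails with probability $d^{-\omega(D)}$. All our bounds are uniform, so we may intersect $d^{O(D)}$ such events.

### A.1 Planted models

**Definition A.1.1.** A law $A$ on $\mathbb R$ with a density and finite moments is *regular* if

$$\|p'\|_{L^2(A)}\le L\|p\|_{L^2(A)},\qquad \|zp\|_{L^2(A)}\le L\|p\|_{L^2(A)}\qquad(\deg p\le2K).$$

It is *matched* if its first $k-1$ moments are Gaussian. A family $(A_1,\dots,A_N)$ is *admissible* if all its members are regular and at most $2D$ are unmatched.

An admissible family defines a planted law $P$. Draw $v$ uniformly, and independently for each $i$ put $g_i=z_iv+y_i$, where $z_i\sim A_i$ and $y_i$ is standard Gaussian in $v^\perp$.

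**Lemma A.1.1.** *(i) There is a regular matched law $A$, compactly supported in $\{q>0\}$ and independent of $d$, such that the law $A^q$ proportional to $qA$ is regular.*

*(ii) The Gaussian law is regular, and so is every mixture of regular laws.*

*(iii) For regular $A,A'$ and $\deg p=n\le K$, we have $\|p\|_{L^2(A')}\le(3L^2)^n\|p\|_{L^2(A)}$.*

*Proof.* Part (ii) follows from the Hermite recurrences and from the linearity of squared norms in the law.

For (i), consider finite mixtures of uniform laws on compact intervals in $\{q>0\}$. This open set is nonempty by (M). The vectors of the first $k-1$ moments of these mixtures form a convex set. If the Gaussian vector were outside it, separation would give a nonzero $p$ of degree less than $k$, with $\mathbb E\,p(\xi)=0$ and nonnegative mean on every such interval. Then $p\ge0$ on $\{q>0\}$, contradicting (M). So some such mixture $A$ is matched.

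The classical $L^2$ Markov inequality on a fixed interval reads $\|p'\|\le C(\deg p)^2\|p\|$. Hence $A$ is regular. So is $A^q$, because $q$ lies between two positive constants on the support.

For (iii), take independent $z\sim A$ and $z'\sim A'$, and expand

$$p(z')=\sum_{j\le n}p^{(j)}(z)(z'-z)^j/j! .$$

The $j$-th term has norm at most $(2L^2)^j\|p\|_{L^2(A)}/j!$. Finally, $\sum_{j\le n}x^j/j!\le(1+x)^n$ for $x\ge0$. $\square$

### A.2 Constructing the pseudo-expectation

Fix an admissible family. For a polynomial $f(v)$, define

$$\mathcal E_\ell[f](G)=\sum_{|\alpha|=\ell}H_\alpha(G)\,\mathbb E_P[H_\alpha f],\qquad \mathcal E[f]=\sum_{\ell\le T}\mathcal E_\ell[f].$$

By construction,

$$\mathbb E_Q\big[\varphi\,\mathcal E[f]\big]=\mathbb E_P[\varphi(G)f(v)]\qquad(\deg\varphi\le T). \tag{A.2}$$

The following estimate is the usual low-degree computation for this model.

**Lemma A.2.1.** *For $\ell\le K$, we have $\|\mathcal E_\ell[f]\|_Q\le d^{-\gamma\ell}\|f\|_Q$.*

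*Proof.* Put $c_{i,n}=\mathbb E_{A_i}h_n$. The Hermite generating function gives

$$\mathbb E_P[H_\alpha(g_i)\mid v]=c_{i,|\alpha|}\sqrt{|\alpha|!/\alpha!}\;v^\alpha .$$

Hence, for independent uniform $v,v'$,

$$\|\mathcal E_\ell[f]\|_Q^2=\mathbb E\big[f(v)f(v')\langle v,v'\rangle^\ell\big]\sum_{n_1+\dots+n_N=\ell}\ \prod_ic_{i,n_i}^2 .$$

The first factor is at most $\|f\|_Q^2\,\mathbb E|v_1|^\ell\le\|f\|_Q^2(K/d)^{\ell/2}$. Each product is at most $(9L^4)^\ell$ by Lemma A.1.1(iii).

A product vanishes if $0<n_i<k$ at a matched index. There are at most $2^\ell$ compositions of $\ell$, and a part of size $n$ can be placed at no more than $2D+N\mathbf 1_{n\ge k}\le(2D+N^{1/k})^n$ indices. Therefore

$$\|\mathcal E_\ell[f]\|_Q^2\le\Big(18L^4(2D+N^{1/k})\sqrt{K/d}\Big)^\ell\|f\|_Q^2 .$$

Since $2D+N^{1/k}=O(d^{1/2-10\gamma})$ and $L^4\sqrt K=O(d^{5\gamma/4})$, the base is at most $d^{-2\gamma}$. $\square$

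Let $\psi_1,\dots,\psi_\nu$ be an orthonormal basis of $\mathcal P_D$ made of spherical harmonics. Then $\nu\le(d+1)^D$, and $\sum_a\psi_a^2\equiv\nu$ by rotation invariance. The *moment matrix* is

$$M_{ab}(G)=\mathcal E[\psi_a\psi_b](G).$$

By Lemma A.2.1, its Hermite component of degree $\ell$ has norm at most $d^{CD-\gamma\ell}$.

### A.3 Functions of low degree in $v$

Add an independent standard Gaussian column $g_0$, under both $P$ and $Q$. Thus $A_0=\mathcal N(0,1)$. This column will carry the column index of $M^{-1}$.

Let $\mathcal H$ be the space of functions $F(g_0,G,v)$ that are polynomials of total degree at most $K$ in $(g_0,G)$ and are invariant under the simultaneous action of $O(d)$. Equip it with the inner product of $L^2(P)$. Let $\mathcal F\subset\mathcal H$ consist of the functions of degree at most $D$ in $v$. Our aim is to describe $\mathcal F$ in a $P$-orthonormal basis.

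**Coordinates.** By invariance, we may fix $v$ to be the first coordinate vector and write $g_i=(z_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$. This identifies $\mathcal H$ with the $O(d-1)$-invariant polynomials in $(z,y)$ of degree at most $K$. Under this identification, $P$ and $Q$ become product measures.

Let $p_{i,n}$ be the orthonormal polynomials of $A_i$. The products

$$\prod_{i=0}^Np_{i,n_i}(z_i)H_{\alpha_i}(y_i) \tag{A.3}$$

are a $P$-orthonormal basis of all polynomials. Define diagonal operators $\mathfrak n$ and $\mathfrak m$ with eigenvalues $\sum_in_i$ and $\sum_i(n_i+|\alpha_i|)$. Both preserve $\mathcal H$.

**The Laplacian.** Put $\mathcal L=-\Delta_v/(d-1)$, where $\Delta_v$ is the spherical Laplacian. It is diagonalizable on $\mathcal H$, and acts on harmonics of degree $j$ as multiplication by $j+j(j-1)/(d-1)$. Hence $\mathcal F$ is the sum of its eigenspaces with eigenvalues below $D+\frac12$.

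Rotating $v$ is the same as rotating all the data in the opposite direction. Therefore

$$\mathcal L=-\frac1{d-1}\sum_{w=1}^{d-1}S_w^2,\qquad S_w=\sum_{i=0}^N(z_i\partial_{y_{iw}}-y_{iw}\partial_{z_i}).$$

Write $\partial_i=\partial_{z_i}$, $b_i=z_i-\partial_i$, $a_{iw}=\partial_{y_{iw}}$ and $a_{iw}^*=y_{iw}-a_{iw}$. Then $S_w=\sum_i(b_ia_{iw}-\partial_ia^*_{iw})$. With $B_{ij}=\sum_wa_{iw}a_{jw}$ and $E_{ij}=\sum_wa^*_{iw}a_{jw}$, expanding the square gives

$$\mathcal L=\sum_ib_i\partial_i+\frac1{d-1}\sum_{i,j}\Big(b_i\partial_jE_{ji}+\partial_ib_jE_{ij}-b_ib_jB_{ij}-\partial_i\partial_jB_{ij}^*\Big). \tag{A.4}$$

In the $P$-norm, $\mathcal L-\mathfrak n$ can be large. Its large parts, however, lower $\mathfrak n$, so weights can make them small. Set

$$\theta=d^\gamma,\qquad\rho=d^{1/4-\gamma},\qquad\chi=\rho/\theta,\qquad \|F\|_\tau=\|\rho^{\mathfrak n}\theta^{\tau\mathfrak m}F\|_P\quad(\tau=-1,0,1).$$

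The assumption on $N$ gives

$$(N+1)\chi^{-2k}\le2d^{-6k\gamma}. \tag{A.5}$$

**Lemma A.3.1.** *In each of the three norms $\|\cdot\|_\tau$, the operator $\mathcal L-\mathfrak n$ has norm $O(d^{-\gamma})$.*

*Proof.* We work on all polynomials of degree at most $K$. The operator $b_i\partial_i$ sends $p_{i,n}$ to $np_{i,n}$ plus terms of lower degree. So $\mathcal L-\mathfrak n$ is the sum of the terms $b_i\partial_i-n_i$, which strictly lower $n_i$, and the terms of the double sum in (A.4).

*Step 1: individual terms.* We have $\sum_w\|a_{iw}F\|_P^2\le K\|F\|_P^2$. By Cauchy–Schwarz, $\|E_{ij}\|\le K$ and $\|B_{ij}\|\le K\sqrt d$. By regularity, each $b_i\partial_i-n_i$ has $P$-norm $O(L^2)$. Each term of the double sum, including the factor $1/(d-1)$, has $P$-norm $O(L^2Kd^{-1/2})$.

*Step 2: emptying an index.* Call index $i$ *occupied* in (A.3) if $n_i+|\alpha_i|>0$. Every term annihilates basis vectors in which one of its own indices is unoccupied. Call an index of a term *costly* if it is matched and unoccupied in the output.

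Split each term into pieces according to which of its indices are costly and the amount $s$ by which it lowers $\mathfrak n$. Here $s$ may be negative, and the cases $i=j$ and $i\ne j$ are kept separate. A piece has $P$-norm at most that of the term, since it is obtained by an orthogonal projection and a Fourier average of conjugates by $e^{\mathrm i\phi\mathfrak n}$.

At a matched index, Gaussian integration by parts gives $\mathbb E_{A_i}[b_ip]=0$ whenever $\deg p\le k-2$. Consequently, emptying that index requires the input to have

- $n_i\ge k$ for $b_i\partial_i-n_i$;
- $n_i\ge k-1$ for a single factor $b_i$, when $i\ne j$;
- $n_i\ge k-2$ for $b_i^2B_{ii}$.

An index on which $a^*$ acts last is occupied in the output, and each factor $b_i$ raises $n_i$ by at most one. So a piece of the double sum with $r$ costly indices has $s\ge rk-2$. A piece of $b_i\partial_i-n_i$ has $s\ge1$ if $r=0$, and $s\ge k$ if $r=1$.

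*Step 3: summing over indices.* Decompose the space orthogonally by the set of occupied indices. Suppose that operators $U_\iota$ have norm at most $\beta$, that at most $n_{\rm in}$ of them are nonzero on any one summand, and that at most $n_{\rm out}$ have a nonzero component into any one summand. Then

$$\Big\|\sum_\iota U_\iota F\Big\|_P^2\le n_{\rm out}\sum_\iota\|U_\iota F\|_P^2\le n_{\rm out}n_{\rm in}\beta^2\|F\|_P^2 .$$

At most $K$ indices are occupied and at most $2D$ are unmatched. For pieces of a fixed type with $r$ costly indices, we thus have $n_{\rm in}\le K^2$ and $n_{\rm out}\le(K+2D)^2(N+1)^r$. Summation costs a factor $O(K^2(N+1)^{r/2})$.

*Step 4: weights.* A piece that lowers $\mathfrak n$ by $s$ lowers $\mathfrak m$ by a fixed amount between $0$ and $s+2$. Passing to $\|\cdot\|_\tau$ therefore multiplies its norm by at most $\theta^2\chi^{-s}$. There are $O(K)$ types of pieces. Using (A.5), the total is at most

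$$O(L^2K^4)\,\theta^2\Big(\chi^{-1}+\sqrt{N+1}\,\chi^{-k}+d^{-1/2}\chi^2\Big)=O(K^{10}d^{-2\gamma})=O(d^{-\gamma}).\qquad\square$$

Let $\mathcal H_{\le}$ and $\mathcal H_{>}$ be the orthogonal subspaces of $\mathcal H$ on which $\mathfrak n\le D$ and $\mathfrak n>D$.

**Lemma A.3.2.** *There is a linear map $\Lambda:\mathcal H_\le\to\mathcal H_>$ with $\mathcal F=\{f+\Lambda f:f\in\mathcal H_\le\}$. It does not increase total degree. For $\tau=-1,0,1$,*

$$\|\Lambda f\|_\tau\le\tfrac14\|f\|_\tau,\qquad\|\theta^{\tau\mathfrak m}\Lambda f\|_P\le\tfrac14\|\theta^{\tau\mathfrak m}f\|_P .$$

*Proof.* Let $\Pi$ and $\Pi_0$ be the spectral projections of $\mathcal L$ and $\mathfrak n$ obtained by integrating their resolvents over $|\zeta|=D+\frac12$. Their ranges are $\mathcal F$ and $\mathcal H_\le$.

On this circle, the resolvent of $\mathfrak n$ has norm at most $2$ in each $\|\cdot\|_\tau$. Lemma A.3.1 and the resolvent identity give

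$$\|\Pi-\Pi_0\|_\tau=O(Dd^{-\gamma})\le\tfrac15 .$$

In particular, the two projections have equal rank. For $F\in\mathcal F$, we have $F-\Pi_0F=(\Pi-\Pi_0)F$, and so $\|F-\Pi_0F\|_\tau\le\frac14\|\Pi_0F\|_\tau$. Thus $\Pi_0$ maps $\mathcal F$ bijectively onto $\mathcal H_\le$. This defines $\Lambda$ and proves the first bound.

The second bound follows because $\rho^{\mathfrak n}\le\rho^D$ on $\mathcal H_\le$ and $\rho^{\mathfrak n}\ge\rho^D$ on $\mathcal H_>$. Finally, both projections preserve the polynomials of degree at most $j$, for each $j\le K$. The same rank argument on that subspace shows that $\Lambda$ does not increase degree. $\square$

### A.4 Constructing the inverse

**Lemma A.4.1.** *There is a constant $C_0$, independent of $C_1,C_2$, with the following property. If $C_1$ and $C_2$ are sufficiently large, then for each admissible family it is very likely that $M(G)$ is invertible and $\|M(G)^{-1}\|\le d^{C_0R}$.*

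*Proof.* Let $\tilde\psi_a$ be the homogeneous harmonic extension of $\psi_a$, scaled to unit Gaussian norm. These polynomials are orthonormal, and

$$e(g_0,v)=\sum_a\tilde\psi_a(g_0)\psi_a(v)$$

is rotation invariant. Define $F\in\mathcal F$ by

$$\mathbb E_P[F\Psi]=\mathbb E_Q[e\Psi]\qquad\text{for all }\Psi\in\mathcal F. \tag{A.6}$$

Averaging over $O(d)$ extends (A.6) to all $\Psi$ with the same degree bounds, invariant or not. We show that $F$ is close to a polynomial of degree $R$ in the data, whose coefficients nearly invert $M$.

*Step 1: the right-hand side.* At fixed $v$, the polynomial $e$ depends only on $g_0$, has degree at most $D$, and has squared norm $\nu$. Evaluate $\Psi\mapsto\mathbb E_Q[e\Psi]$ on the basis (A.3). Its squared dual norm with respect to $\|\cdot\|_{-1}$ is at most

$$\nu\,\theta^{2D}\prod_{i=1}^N\sum_{n=0}^K\big(\mathbb E\,p_{i,n}(\xi)\big)^2\chi^{-2n}.$$

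Put $x=3L^2/\chi=o(1)$. The $n$-th summand is at most $x^{2n}$ by Lemma A.1.1(iii). At a matched index, it vanishes for $0<n<k$. The product is therefore at most $2^{2D}(1+2x^{2k})^N$, and $Nx^{2k}=o(1)$ by (A.5). Hence

$$|\mathbb E_Q[e\Psi]|\le d^{CD}\|\Psi\|_{-1}\qquad(\Psi\in\mathcal H). \tag{A.7}$$

*Step 2: decay in the degree.* Write $F=f+\Lambda f$. Define $u\in\mathcal H_\le$ by $\langle u,h\rangle_P=\mathbb E_Q[e(h+\Lambda h)]$ for $h\in\mathcal H_\le$. Then (A.6) becomes

$$(I+\Lambda^*\Lambda)f=u .$$

By (A.7) and Lemma A.3.2, $|\langle u,h\rangle_P|\le d^{CD}\|\theta^{-\mathfrak m}h\|_P$. Thus $\|\theta^{\mathfrak m}u\|_P\le d^{CD}$.

Apply Lemma A.3.2 with $\tau=1$ to $\Lambda$, and with $\tau=-1$ to control its adjoint. This gives $\|\theta^{\mathfrak m}\Lambda^*\Lambda\theta^{-\mathfrak m}\|\le\frac1{16}$, and so

$$\|\theta^{\mathfrak m}f\|_P\le d^{CD}.$$

Let $f'$ be the part of $f$ with $\mathfrak m\le R$, and put $F'=f'+\Lambda f'$. Then $F'\in\mathcal F$ has degree at most $R$ in the data, and

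$$\|F-F'\|_P\le d^{CD-\gamma R},\qquad\|F'\|_Q\le d^{CR}. \tag{A.8}$$

For the second bound, note that $\|F'\|_P\le d^{CD}$. There are at most $d^{CR}$ basis vectors (A.3) of degree at most $R$, and each has $Q$-norm at most $(3L^2)^R$.

*Step 3: the matrix.* Define

$$J_{cb}(G)=\mathbb E_{g_0,v}\big[F'(g_0,G,v)\psi_c(v)\tilde\psi_b(g_0)\big],$$

where $g_0$ and $v$ are integrated independently with $G$ fixed. Then $\deg J\le R$, and $\|J\|_Q\le d^{CR}$ by Bessel's inequality.

Take $\varphi(G)$ of degree at most $T-R$, and put $\Psi=\varphi(G)\psi_a(v)\tilde\psi_b(g_0)$. By (A.2) and (A.6),

$$\mathbb E_Q[\varphi\,(MJ)_{ab}]=\mathbb E_P[F'\Psi],\qquad \mathbf 1_{a=b}\,\mathbb E_Q\varphi=\mathbb E_P[F\Psi].$$

Moreover, Lemma A.2.1 and (A.1) give

$$\|\Psi\|_P^2\le\nu\,\mathbb E_P\varphi^2=\nu\,\mathbb E_Q\Big[\varphi^2\sum_{\ell\le K}\mathcal E_\ell[1]\Big]\le d^{CD}\|\varphi\|_Q^2 .$$

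By (A.8), the part of $MJ-I$ of Hermite degree at most $T-R$ has norm at most $d^{CD-\gamma R}$. The remaining part involves only the components of $M$ of degree above $T-2R$. By (A.1), its norm is at most $d^{CR-\gamma(T-2R)}$.

Choose $C_1$ and $C_2$ so that both bounds are at most $d^{-3D}$. By (A.1), it is very likely that $\|MJ-I\|\le\frac12$ and $\|J\|\le d^{CR}$. On this event, $\|M^{-1}\|\le2\|J\|$. $\square$

### A.5 Positivity by continuity

**Lemma A.5.1.** *For each admissible family, it is very likely that $M(G)\succeq d^{-C_0R}I$.*

*Proof.* For $s\in[0,1]$, the laws $(1-s)\mathcal N(0,1)+sA_i$ form an admissible family. Let $M_s$ be its moment matrix. Then $M_0=I$ and $M_1=M$. Each coefficient $c_{i,n}$ with $n\ge1$ is multiplied by $s$, so $M_s$ is a polynomial in $s$ of degree at most $T$.

Take a grid in $[0,1]$ containing both endpoints, with mesh $\eta=d^{-C'R}$ for a large constant $C'$. It is very likely that, at every grid point,

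$$\|M_s\|\le d^{CD},\qquad\|M_s^{-1}\|\le d^{C_0R}.$$

Markov's inequality for polynomials gives $\sup_s\|\partial_sM_s\|\le2T^2\sup_s\|M_s\|$. Since $2T^2\eta\le\frac12$, it follows that $\sup_s\|M_s\|\le2d^{CD}$. Every $M_s$ is therefore within $4T^2d^{CD}\eta<d^{-C_0R}$ of a grid value, and so is invertible.

The matrices $M_s$ are symmetric and continuous in $s$, and $M_0=I$. Hence all of them are positive definite. The bound on $\|M_1^{-1}\|$ finishes the proof. $\square$

### A.6 Verifying the constraints

Let $\mathcal E$ now be the functional for the family $(A,\dots,A)$, with $A$ from Lemma A.1.1. Fix a set $I$ with $|I|\deg q\le2D$, and put

$$w_I(G,v)=\prod_{i\in I}q(\langle g_i,v\rangle),\qquad W^I_{ab}(G)=\mathcal E\big[w_I(G,\cdot)\psi_a\psi_b\big](G).$$

Here $G$ is held fixed inside $w_I$ when $\mathcal E$ is applied. We must show that $W^I\succeq0$.

Let $P^I$ be the planted law with $A^q$ at the indices in $I$ and $A$ elsewhere. This family is admissible; call its moment matrix $M^I$. With $c=\mathbb E_Aq>0$, we have $w_IP=c^{|I|}P^I$.

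Expand $w_I=\sum_jw_j(G)\phi_j(v)$ in an orthonormal basis of $\mathcal P_{2D}$. The coefficients have degree at most $2D$, and $\sum_j\|w_j\|_Q^2=(\mathbb E\,q(\xi)^2)^{|I|}\le d^D$. Then

$$W^I_{ab}=\sum_jw_j\,\mathcal E[\phi_j\psi_a\psi_b].$$

By (A.2), the matrices $W^I$ and $c^{|I|}M^I$ have the same Hermite components up to degree $T-2D$. Their higher components involve only the levels $\mathcal E_\ell$ with $\ell>T-4D$. Lemma A.2.1 and (A.1) therefore give

$$\|W^I-c^{|I|}M^I\|_Q\le d^{CD-\gamma(T-4D)} .$$

Enlarge $C_2$ so that this is at most $d^{-C_0R-3D}$. This is possible because $C_0$ does not depend on $C_2$. Since $c^{|I|}\ge d^{-D}$, Lemma A.5.1 and (A.1) show that $W^I\succ0$ is very likely.

There are at most $(N+1)^{2D}$ sets $I$, so this holds for all of them simultaneously. The case $I=\emptyset$ gives $\mathcal E[1]>0$. Then $\tilde{\mathbb E}=\mathcal E/\mathcal E[1]$ meets Definition 1, which proves Theorem 2. $\square$

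## B Proof of Proposition 1 (the certificate)

### B.1 The deterministic bound

Let $f$ be a univariate polynomial of degree at most $m-1$. Expand

$$f(\langle x,v\rangle)=\sum_{|\alpha|\le m-1}c_\alpha(v)H_\alpha(x).$$

Each $c_\alpha$ has degree at most $m-1$, and $\sum_\alpha c_\alpha(v)^2=\mathbb Ef(\xi)^2$ on the sphere. Also, $\sum_if(\langle x_i,v\rangle)^2=\|\Phi c(v)\|^2$. Every pseudo-expectation of level at least $m-1$ thus obeys

$$\lambda_{\min}\,\mathbb Ef(\xi)^2\le\tilde{\mathbb E}\sum_if(\langle x_i,v\rangle)^2\le\lambda_{\max}\,\mathbb Ef(\xi)^2, \tag{B.1}$$

where the eigenvalues are those of $\Phi^T\Phi$.

Let $p(z)=h_m(z)/(z^2-t_m^2)$, a polynomial of degree $m-2$. It is orthogonal to $h_m$, so $\mathbb E[\xi^2p(\xi)^2]=t_m^2\,\mathbb E\,p(\xi)^2$.

Suppose that $\tilde{\mathbb E}$ satisfies the constraints at radius $t$. Multiply the $i$-th constraint by $p(\langle x_i,v\rangle)^2$ and sum over $i$. Applying (B.1) to $p$ and to $zp$ yields $t^2\lambda_{\max}\ge t_m^2\lambda_{\min}$. $\square$

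### B.2 Gaussian data

**Lemma B.2.1.** *For independent standard Gaussian columns and $d^{m-1+\varepsilon}\le N\le d^{O(1)}$, we have $\|\Phi^T\Phi/N-I\|\to0$ in probability.*

*Proof.* The rows $\Phi_i$ are independent and isotropic in dimension $n\le(d+1)^{m-1}$. For such matrices, [14, Theorem 5.45] states that

$$\mathbb E\max_j|\sigma_j(\Phi)-\sqrt N|\le C\big(\mathbb E\max_i\|\Phi_i\|^2\cdot\log n\big)^{1/2}.$$

Hypercontractivity with exponent $2\log N$ gives $\mathbb E\max_i\|\Phi_i\|^2=O(n\log^{m-1}N)$. So the right-hand side is $o(\sqrt N)$. $\square$

*Proof of Remark 2.* Every polynomial of degree at most $k$ is a linear combination of squares of polynomials of degree at most $k/2$. By (B.1) and Lemma B.2.1 with $m-1=k/2$, every pseudo-expectation of level at least $k/2$ obeys

$$\frac1N\sum_i\tilde{\mathbb E}\,p(\langle g_i,v\rangle)=\mathbb E\,p(\xi)+o(1).$$

Fix $0<\eta<-\mathbb E\,p(\xi)$. The polynomial $p+\eta$ is strictly positive on the compact set $\{q\ge0\}$. By Schmüdgen's theorem [12], it equals $s_0+s_1q$ for sums of squares $s_0,s_1$. At a sufficiently large constant level, the constraints therefore force the left-hand side to be at least $-\eta$, a contradiction. $\square$

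## C Proof of Theorem 1 (the randomized result)

### C.1 Reduction to Gaussian columns

Write $x_i=g_i/\|g_i\|$. A pseudo-expectation remains feasible when its constraints are multiplied by positive constants or increased by nonnegative constants, as one sees by expanding the products. Hence

$$\frac{r_D(G)}{\max_i\|g_i\|}\le r_D(X)\le\frac{r_D(G)}{\min_i\|g_i\|},$$

and the same bounds hold for $\sigma_d$. All the norms are $(1+o(1))\sqrt d$ with probability tending to one. It therefore suffices to study $G$.

### C.2 Polynomially many points

Let $N\le d^{m-\varepsilon}$. For each fixed $t>t_m$, Theorem 2 and Example 1 show that $r_D(G)\le t$ for all $D\le d^{\varepsilon/(200m)}$, with probability tending to one.

If also $N\ge d^{m-1+\varepsilon}$, then Proposition 1 and Lemma B.2.1 give $r_{m-1}(G)\ge t_m-o(1)$. Together with (2), this proves (b).

### C.3 Optimality of the singular value

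By [6, Theorem II.13], $\sigma_d(G)\ge\sqrt N-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$. Thus (2) gives

$$r_D(G)\ge\sigma_d(G)/\sqrt N\ge1-\kappa^{-1/2}-o(1).$$

For $\kappa=\infty$, the matching upper bound is the case $m=2$ of Section C.2.

For finite $\kappa$, we pass to a smaller subspace, in the spirit of [2, 11]. Fix $c\in(1-\kappa^{-1/2},1)$ and put $d'=\lfloor d^{3/4}\rfloor$. Let $\Sigma$ be the $d'\times d'$ Gram matrix of an independent $N\times d'$ standard Gaussian matrix. Then $\|\Sigma/N-I\|\to0$ in probability.

By the Marchenko–Pastur law, with probability tending to one, $GG^T$ has at least $d'$ eigenvalues below the spectrum of $c^2\Sigma$ and at least $d'$ above it. For each eigenvalue of $c^2\Sigma$, take an unused low eigenvector and an unused high eigenvector of $GG^T$. Choose a unit vector in their span with that Rayleigh quotient. After a rotation of $\mathbb R^{d'}$, these vectors form a matrix $U$, depending only on $(GG^T,\Sigma)$, with

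$$U^TU=I,\qquad U^TGG^TU=c^2\Sigma .$$

Write $G^T=O(GG^T)^{1/2}$, where $O$ is a uniformly random $N\times d$ matrix with orthonormal columns, independent of $(GG^T,\Sigma)$. Then

$$G^TU=c\,OV\Sigma^{1/2},\qquad V=c^{-1}(GG^T)^{1/2}U\Sigma^{-1/2},\qquad V^TV=I .$$

On the exceptional event where $U$ is undefined, let $V$ be any fixed matrix with orthonormal columns. Then $OV$ is uniformly distributed and independent of $\Sigma$. So $OV\Sigma^{1/2}$ is a standard Gaussian $N\times d'$ matrix; call its rows $g_i'$.

We have $N\le d'^{\,3/2}$ for large $d$. For any fixed $t>1$, Theorem 2 and Example 1 give, with probability tending to one, a pseudo-expectation of level $\lfloor d'^{\,1/800}\rfloor$ in $w\in\mathbb S^{d'-1}$ satisfying $\langle g_i',w\rangle^2\le t^2$.

Substitute $v=Uw$. Then $\|v\|=1$ and $\langle g_i,v\rangle=c\langle g_i',w\rangle$, so $r_D(G)\le ct$ up to that level. Letting $t\downarrow1$ and $c\downarrow1-\kappa^{-1/2}$ proves (a). $\square$

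## Table of Symbols and Notations

| Symbol | Meaning |
|---|---|
| $X$, $G$ | Data matrix and Gaussian matrix, both $d\times N$ |
| $r$, $r_D$ | Inradius and its level-$D$ certified bound |
| $t_m$ | Largest zero of the Hermite polynomial $h_m$ |
| $P$, $Q$ | Planted law and null law |
| $\mathcal E$, $M$, $J$ | Candidate functional, its moment matrix, and the approximate inverse |
| $R$, $T$, $K$ | Degree bounds in the data for $J$, $M$ and $\mathcal H$ |
| $\mathcal H$, $\mathcal F$ | Invariant functions, and those of degree at most $D$ in $v$ |
| $\mathfrak n$, $\mathfrak m$ | Degree along $v$ and total degree, in the basis (A.3) |
| $\mathcal L$ | Normalized spherical Laplacian |
| $\rho$, $\theta$, $\chi$ | The weights $d^{1/4-\gamma}$ and $d^\gamma$, and their ratio |
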